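# How Local Can Top-Down Causal Discovery Be? Sharp Marginal Thresholds for Additive Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent top-down algorithms for additive noise models locate the roots of the causal graph by inspecting a few variables at a time. We ask how many of the $d$ variables must be inspected jointly for any method to succeed. For faithful nonlinear models with Gaussian noise and measurable mechanisms, we give the exact answer. The $m$-dimensional marginals determine the parents and the mechanism of every vertex with fewer than $2m-d$ ancestors, and this bound is sharp. Hence finding the roots takes marginals of dimension exactly $\lfloor d/2\rfloor+1$, while finding the leaves takes the full joint distribution. For arbitrary noise, we construct identifiable, faithful models in which the root and the leaf can be exchanged without changing any proper marginal. We also give explicit models with Gaussian noise and real-analytic mechanisms in which the root is not determined by marginals of dimension $d/4$. The root-finding stages of NHTS and LoSAM therefore fail on a twelve-variable model, and no procedure that inspects a bounded number of variables at a time can replace them.

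## 1 Introduction

An *additive noise model* (ANM) expresses each variable as a function of its direct causes plus independent noise. Under mild conditions, its *directed acyclic graph* (DAG) is determined by the joint distribution [3, 4, 5]. The standard nonlinear algorithms use all of that distribution at once: RESIT [5] and NoGAM [6] begin by regressing each variable on all the others in order to find a leaf.

Hiremath et al. [1] proposed to begin at the other end. Their algorithm NHTS identifies the roots from local relations among a few variables, then builds a hierarchical sort downward. Its successor LoSAM [2] finds roots without ever using more than three variables together. Both rest on the premise that the top of a causal graph can be read from low-dimensional marginals.

This premise concerns the model class, and can be examined without reference to any algorithm. *Given the exact law of every set of $m$ variables, how much of the hierarchical sort is determined?*

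**Contributions.** We show that the top of the graph is indeed determined by smaller marginals than the bottom. In the worst case, the advantage is a factor of two for Gaussian noise and disappears for arbitrary noise.

- For faithful nonlinear Gaussian ANMs, the $m$-dimensional marginals identify the parents, mechanism and layer of every vertex with fewer than $2m-d$ ancestors (Theorem 4.3).
- This is sharp for all $2\le m<d$ (Theorem 4.6).
- Marginals of dimension $d/4$ do not identify the root even when all mechanisms are real-analytic (Theorem 5.1). This contradicts the correctness theorem of NHTS and rules out any repair by tests of bounded dimension (Corollary 5.2).
- For arbitrary noise, the $(d-1)$-dimensional marginals need not distinguish the root from the leaf (Theorem 6.1).

The table gives the smallest $m$ that always suffices, for faithful models on $d\ge 8$ variables.

| Model class | Roots | Leaves, or the whole sort |
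|---|---|---|
| Linear, non-Gaussian noise (known in substance) | at most $2$ | at most $2$ |
| Nonlinear, Gaussian noise | $\lfloor d/2\rfloor+1$ | $d$ |
| The same, with analytic mechanisms | between $\lfloor d/4\rfloor+1$ and $\lfloor d/2\rfloor+1$ | at least $\lfloor d/4\rfloor+1$ |
| Nonlinear and identifiable, arbitrary noise | $d$ | $d$ |

**Organization.** Section 2 defines locality, and Section 3 records the linear baseline. Section 4 establishes the threshold for Gaussian noise. Section 5 treats smooth mechanisms and the consequences for existing algorithms, and Section 6 treats arbitrary noise. Proofs are in the appendices.

**Related Work.** Identifiability of nonlinear Gaussian ANMs from the joint law, the case $m=d$, is due to Hoyer et al. [4] and Peters et al. [5], for three times differentiable mechanisms. Rothenhäusler et al. [7] describe what is identifiable when some edges are linear. For linear non-Gaussian models, Salehkaleybar et al. [8] identify ancestry in the presence of hidden variables, and Section 3 applies their argument to pairs. It is known that hiding variables can destroy nonlinear additive noise structure [9, 10]. That fact explains why particular residual tests fail, but does not limit what other uses of the marginals could achieve.

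The information in low-order conditional independences is characterized in [11, 12, 13]. Small marginals are used to learn sparse graphs in [14, 15], and overlapping datasets are combined in [16, 17]. We allow arbitrary use of the marginal laws and assume no sparsity. We know of no earlier threshold for the marginal dimension needed to identify the roots of a nonlinear ANM.

Our proofs borrow several ideas. Vertices with a single root ancestor are recognized from pairwise dependence in [11, 2]. Extending Gaussian convolutions to entire functions is classical in characterization theory [21]. Replacing a randomized rule by a deterministic one with the same marginals goes back to Dvoretzky, Wald and Wolfowitz [18], Romanovskii and Sudakov [19], and Gutmann et al. [20]. Lemma 4.4 is a variant of their results, proved by the usual extreme point method. Section 5 uses the standard secret-sharing device of adding uniform angles.

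## 2 Preliminaries

Let $G$ be a DAG on a set $V$ of $d$ vertices. We write $\mathrm{Pa}_G(j)$ and $\mathrm{An}_G(j)$ for the parents and the proper ancestors of $j$. A *root* has no parents and a *leaf* has no children. A set is *ancestral* if it contains the parents of each of its members. The *hierarchical sort* [1] assigns to each vertex its *layer*, the length of the longest directed path ending there.

**Definition 2.1 (ANMs).** An ANM with DAG $G$ is a system
$$x_j=f_j(x_{\mathrm{Pa}_G(j)})+\varepsilon_j,\qquad j\in V.$$
The noise terms are independent with strictly positive densities, and each $f_j$ is Borel and not constant in any argument. The model is

- *nonlinear* if no $f_j$ is affine in any of its arguments;
- *Gaussian* if every $\varepsilon_j$ is centered normal;
- *identifiable* if no ANM with a different DAG has the same law.

Here $f$ is *constant* or *affine in $x_i$* if, on almost every line parallel to the $i$th axis, it agrees almost everywhere with a constant or affine function.

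We use one letter for a model and its law. A model is *faithful* if each of its conditional independences is a d-separation. A law is *fully dependent* if no two coordinates are conditionally independent given any set of other coordinates. For a complete DAG, faithfulness is the same as full dependence.

**Definition 2.2 (Locality).** Write $P\equiv_m Q$ if $P$ and $Q$ have the same marginal on every set of at most $m$ variables. A procedure is *$m$-local* if, with exact regressions and tests, its output depends only on these marginals.

For example, regressing a variable on $k$ others and testing the residual against them is $(k+1)$-local. A conditional independence test given $k$ variables is $(k+2)$-local. Any adaptive sequence of $m$-local queries is $m$-local.

## 3 Linear Setting

For linear mechanisms, pairs of variables are enough (proof in Appendix A).

**Proposition 3.1 (after [8]).** Let $P,Q$ be faithful linear ANMs with non-Gaussian noise of finite variance. If $P\equiv_2Q$, then they have the same DAG and the same coefficients.

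Every marginal of a linear model is again a linear mixture of the noise terms. No comparable structure survives marginalization in the nonlinear case.

## 4 Nonlinear Setting with Gaussian Noise

**What the Marginals Determine.** One property does survive. If a vertex has no descendant in an observed set, its noise enters that marginal as an independent Gaussian shift of one coordinate. Such a shift is incompatible with being a nonlinear parent (proof in Appendix B.1). Write $\phi_\sigma$ for the $N(0,\sigma^2)$ density.

**Lemma 4.1 (Rigidity).** Let $(X,Y)$ have density $p(x)\phi_\sigma(y-f(x))$, with $p>0$ and $f$ Borel. Suppose $(X,Y)$ has the law of $(X'+N,Y')$, where $N\sim N(0,\tau^2)$, $\tau>0$, is independent of $(X',Y')$. Then $f$ is affine.

It follows that a sufficiently small family constrains every competing model (proof in Appendix B.2).

**Lemma 4.2 (Small Families).** Let $P\equiv_mQ$ be nonlinear Gaussian ANMs with DAGs $G,H$. If $|\mathrm{Pa}_G(j)|\le m-1$, then $\mathrm{Pa}_G(j)\subseteq\mathrm{An}_H(j)$.

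Lemma 4.2 preserves the ancestry among the first $m$ vertices of $G$. It does not say that these vertices come first in $H$, which could begin with an entirely different block. When $2m>d$ there is no room for two disjoint blocks, and repeating this argument down the graph gives our identification theorem (proof in Appendix B.3).

**Theorem 4.3 (Identification).** Let $P\equiv_mQ$ be faithful nonlinear Gaussian ANMs on $d\ge m$ variables, with DAGs $G,H$. If
$$|\mathrm{An}_G(v)|<2m-d,$$
then $v$ has the same parents, the same layer, the same noise variance and, almost everywhere, the same mechanism in both models. In particular, $G$ and $H$ have the same roots whenever $m>d/2$.

**What the Marginals Hide.** For the converse we start from a law that is symmetric between two blocks. We then turn it into an ANM by a change that small marginals cannot detect. The tool is the following lemma (proof in Appendix C.1).

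**Lemma 4.4 (Purification).** Let $X\in\mathbb R^n$ have a continuous positive density $p$. Let $Y\in\mathbb R^s$ have a jointly continuous positive conditional density $K(x,y)$ given $X=x$. There is a Borel map $F:\mathbb R^n\to\mathbb R^s$ such that, for every $i$:

(a) $(X_{-i},F(X))$ has the law of $(X_{-i},Y)$.

(b) On almost every line parallel to the $i$th axis, the set $I\cap F^{-1}(U)$ has positive length for every nonempty open interval $I$ of the line and every nonempty open $U\subseteq\mathbb R^s$.

By (b), no component of $F$ is affine in any argument.

The lemma shows that Theorem 4.3 needs faithfulness. Take $X\in\mathbb R^{d-1}$ and $Y\in\mathbb R$ independent and standard normal. The Gaussian model $x_d=F(X)+\varepsilon_d$ then has the same proper marginals as a model with no edges. To obtain faithful examples we use the next lemma (proof in Appendix C.2).

**Lemma 4.5 (Faithful Purification).** Let $X,Y,F$ be as in Lemma 4.4, with $n\ge2$. Let $q(w\mid y)$ be a conditional density on $\mathbb R^s$ whose marginals $q_S(w_S\mid y)$, for $\emptyset\ne S\subseteq\{1,\dots,s\}$, are positive, bounded and jointly continuous. Let $R$ be the law of $(X,W)$ when $W$ is drawn from $q(\cdot\mid Y)$, and $P$ its law when $W$ is drawn from $q(\cdot\mid F(X))$. Call a set of coordinates *safe* if it omits some $X_i$ or consists of $X$ alone.

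(i) $P$ and $R$ agree on every safe set. In particular, $P\equiv_nR$.

(ii) If all safe marginals of $R$ and all laws $q(\cdot\mid y)$ are fully dependent, then so is $P$.

The resulting examples match Theorem 4.3 exactly (proof in Appendix C.4).

**Theorem 4.6 (Sharpness).** Let $2\le m<d\le2m$. Partition $V$ into sets $T,A,B$ with $|T|=2m-d$ and $|A|=|B|=d-m$. There are faithful nonlinear Gaussian ANMs $P\equiv_mQ$ with complete DAGs, ordered $T,A,B$ in $P$ and $T,B,A$ in $Q$.

The first vertex of $A$ has exactly $2m-d$ ancestors in $P$ and lies in layer $m$ in $Q$. For $d>2m$, add isolated vertices to the example with $T=\emptyset$. The choices $m=\lfloor d/2\rfloor$ and $m=d-1$, together with Theorem 4.3, give the following.

**Corollary 4.7.** Consider faithful nonlinear Gaussian ANMs on $d\ge4$ variables, and let $m\le d$. The $m$-dimensional marginals always determine the roots if and only if $m>d/2$. They always determine the leaves if and only if $m=d$.

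## 5 Smooth Mechanisms

The mechanisms given by purification are very irregular. At the cost of a factor of two, they can be replaced by explicit analytic functions (proof in Appendix D.1).

**Theorem 5.1 (Analytic Mechanisms).** For every $m\ge2$ there are faithful nonlinear Gaussian ANMs $P\equiv_mQ$ on two blocks $A,B$ of $2m$ variables each, with complete DAGs ordered $A,B$ and $B,A$ respectively. All mechanisms are real-analytic, and both models satisfy the identifiability condition of [5] that is assumed in [1].

The two blocks are coupled through a rotation whose angle is computed from the upstream block. That block consists of $m$ pairs, each holding one share of the angle. An observer who misses an entire pair sees an independent random rotation, and such a coupling has no direction. An observer who samples all $m$ pairs has no variable left for the other block.

**Consequences for Local Search.** Suppose that no two variables are marginally independent. Then the auxiliary covariate sets $P_{ij}$ of NHTS are empty, so Stages 1–3, which fix the root layer, use only trivariate marginals. The Root Finder of LoSAM is 3-local on every input. Each therefore returns the same root set for the two models of Theorem 5.1 with $m=3$.

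**Corollary 5.2.** Even with exact regressions and tests, NHTS and the LoSAM Root Finder each return an incorrect root set on some twelve-variable model satisfying the assumptions of [1, Section 4]. In particular, [1, Theorem 4.5] does not hold as stated. For every $m\ge2$, no $m$-local procedure finds the roots of all such models on $4m$ variables.

The exact threshold also persists for smooth mechanisms in an approximate form (proof in Appendix D.2).

**Proposition 5.3.** The models of Theorem 4.6 are total variation limits of faithful nonlinear Gaussian ANMs with $C^\infty$ mechanisms, the same DAGs and the same noise variances. Along the two approximating sequences, the distance between corresponding $m$-dimensional marginals tends to zero, while the distance between the joint laws has a positive limit.

## 6 Arbitrary Noise

Lemma 4.1 uses the strong analytic constraints on a Gaussian convolution. Laplace noise of small scale, in contrast, can be deconvolved from any positive density whose logarithm has bounded first and second derivatives. This removes the advantage of the roots entirely (proof in Appendix E).

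**Theorem 6.1 (Root–Leaf Exchange).** For every $d\ge3$ there are identifiable, faithful, nonlinear ANMs $P\equiv_{d-1}Q$ with complete DAGs, ordered
$$a,c_1,\dots,c_{d-2},b\quad\text{in }P,\qquad\qquad b,c_1,\dots,c_{d-2},a\quad\text{in }Q.$$

**Discussion.** Nonlinearity, faithfulness and identifiability do not make root finding a local problem, so guarantees for local search need further assumptions. Our examples are dense and finely tuned. They do not contradict the empirical performance of local methods on sparse graphs, and we make no claim about generic models. The exact thresholds are proved for Borel mechanisms. For analytic mechanisms with Gaussian noise, we have located the root threshold only between $d/4$ and $d/2+1$, and its precise value remains open.

# Appendix

## A Proof for the Linear Setting

We use the uniqueness theorem for linear structures [21, Chapter 10]. It concerns a random vector with two representations as a linear mixture of independent non-Gaussian, nondegenerate variables. If the mixing columns within each representation are nonzero and pairwise nonproportional, then the two representations have the same column directions.

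*Proof of Proposition 3.1.* After centering, write $x=M\varepsilon$. For $l\ne j$, we have $M_{jl}\ne0$ exactly when $l\in\mathrm{An}(j)$. Indeed, if $l\in\mathrm{An}(j)$ and $M_{jl}=0$, then $x_l\perp\!\!\!\perp x_j\mid x_{\mathrm{Pa}(l)}$, contrary to faithfulness.

The pair $(x_i,x_j)$ has mixing columns $(M_{il},M_{jl})$. Discard zero columns and merge proportional ones. The merged sources are non-Gaussian by Cramér's theorem, so the bivariate law determines the column directions. The direction $(1,0)$ occurs exactly when $i\notin\mathrm{An}(j)$. Thus ancestry is determined. Regressing each variable on its ancestors, which requires only the covariance matrix, gives the coefficients. ∎

## B Proofs for Identification with Gaussian Noise

### B.1 Proof of Lemma 4.1

For $t\in\mathbb Q$ and $z\in\mathbb C$, define
$$g_t(z)=e^{\sigma^2t^2/2}\,\mathbb E\big[e^{itY'}\phi_\tau(z-X')\big].$$
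Each $g_t$ is entire, and
$$|g_t(z)|\le\phi_\tau(0)\exp\Big(\frac{\sigma^2t^2}{2}+\frac{(\operatorname{Im}z)^2}{2\tau^2}\Big).\tag{1}$$
Compute $\mathbb E[e^{itY}h(X)]$ for bounded $h$ in both representations. This shows that, for almost every real $x$,
$$g_t(x)=p(x)e^{itf(x)}\quad\text{for all }t\in\mathbb Q.\tag{2}$$

*The function $f$ has an entire extension.* By (2) and the identity theorem, the meromorphic functions $E_t=g_t/g_0$ satisfy $E_{s+t}=E_sE_t$, and none vanishes identically. Since $E_t=(E_{t/n})^n$, the order of $E_t$ at any point is divisible by every $n$. Hence $E_t$ has no zeros or poles.

Fix $x_0$ satisfying (2). Let $L_t$ be the entire logarithm of $E_t$ with $L_t(x_0)=itf(x_0)$. Then $L_{s+t}=L_s+L_t$, so $L_t=it\tilde f$ for a single entire function $\tilde f$. By (2), for almost every $x$ we have $e^{itf(x)}=e^{it\tilde f(x)}$ for all rational $t$. Thus $f=\tilde f$ almost everywhere.

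*The extension is affine.* Substitute $g_t=g_0e^{it\tilde f}$ in (1), and let $t\to-\operatorname{Im}\tilde f(z)/\sigma^2$. This gives
$$\log|g_0(z)|\le\log\phi_\tau(0)-\frac{(\operatorname{Im}\tilde f(z))^2}{2\sigma^2}+\frac{(\operatorname{Im}z)^2}{2\tau^2}.$$
Write $\tilde f(z)=\sum_kc_k(z-x_0)^k$ and average over the circle $|z-x_0|=r$. By Jensen's formula, the mean of the left side is at least $\log|g_0(x_0)|=\log p(x_0)$. Parseval's identity then yields
$$\frac1{4\sigma^2}\sum_{k\ge1}|c_k|^2r^{2k}\le\frac{r^2}{4\tau^2}+\log\frac{\phi_\tau(0)}{p(x_0)}.$$
Letting $r\to\infty$ shows that $c_k=0$ for $k\ge2$. ∎

### B.2 Proof of Lemma 4.2

Let $C=\mathrm{Pa}_G(j)\cup\{j\}$, so that $P$ and $Q$ agree on $C$. We claim that each $i\in\mathrm{Pa}_G(j)$ has a proper $H$-descendant in $C$.

Suppose some $i$ has none. Under $Q$, the noise $\varepsilon_i$ is then independent of $(x_i-\varepsilon_i,\,x_{C\setminus\{i\}})$. Condition on $x_{C\setminus\{i,j\}}=c$. For almost every $c$, the law of $(x_i,x_j)$ has the second form in Lemma 4.1 under $Q$. Under $P$ it has the first form, with $f=f_j(\cdot,c)$. So $f_j$ is affine in $x_i$, a contradiction.

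Start at any $i\in\mathrm{Pa}_G(j)$ and move repeatedly to a proper $H$-descendant in $C$. By acyclicity the process stops, and by the claim it can stop only at $j$. ∎

### B.3 Proof of Theorem 4.3

We use induction on $t=|T|$, where $T=\mathrm{An}_G(v)$. Each member of $T$ has fewer ancestors than $v$, and so has the same parents in $G$ and $H$. Thus $T$ is ancestral in both graphs.

**Step 1: A block with a single root in both graphs.** For $D\in\{G,H\}$ and $u\notin T$, let $\mathrm{Rt}_D(u)$ be the set of roots of $D-T$ that have a directed path to $u$ in $D-T$. Paths of length zero are allowed, so this set is nonempty.

Consider a path between two vertices outside $T$ that is active given $T$. It has no collider. A collider would lie in $T$, since $T$ is ancestral, and its parents on the path would then be non-colliders in $T$. Hence the active paths are exactly the collider-free paths in $D-T$. By the Markov property and faithfulness, for distinct $u,w\notin T$,
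$$x_u\not\perp\!\!\!\perp x_w\mid x_T\iff\mathrm{Rt}_D(u)\cap\mathrm{Rt}_D(w)\ne\emptyset.\tag{3}$$
The left side is the same under $P$ and $Q$. This is clear if $m=d$, and otherwise $t+2\le2m-d+1\le m$.

Let $N[u]$ consist of $u$ and all $w$ satisfying (3). The roots of $D-T$ in $N[u]$ are exactly $\mathrm{Rt}_D(u)$. Therefore
$$\mathrm{Rt}_G(u)\subseteq\mathrm{Rt}_G(w)\iff N[u]\subseteq N[w]\iff\mathrm{Rt}_H(u)\subseteq\mathrm{Rt}_H(w).\tag{4}$$

We have $\mathrm{Rt}_G(v)=\{v\}$. Choose $b\in\mathrm{Rt}_H(v)$. Since $\mathrm{Rt}_H(b)=\{b\}\subseteq\mathrm{Rt}_H(v)$, (4) gives $\mathrm{Rt}_G(b)=\{v\}$. Applying (4) again gives $\mathrm{Rt}_H(v)=\{b\}$. Consequently
$$S:=\{u:\mathrm{Rt}_G(u)=\{v\}\}=\{u:\mathrm{Rt}_H(u)=\{b\}\}.$$
The set $T\cup S$ is ancestral in both graphs.

**Step 2: The two roots coincide.** Let $s=\min(|S|,m-t)\ge1$. Let $A$ be the first $s$ vertices of $S$ in a topological order of $G$, and $B$ the first $s$ in a topological order of $H$. Then $T\cup A$ is ancestral in $G$, and $T\cup B$ is ancestral in $H$. Each has at most $m$ elements. So Lemma 4.2 applies to every $G$-edge into $A$ and, with the models exchanged, to every $H$-edge into $B$.

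The hypothesis $t<2m-d$ gives $|S|\le d-t<2(m-t)$. Hence there is a vertex $w\in A\cap B$.

A directed path from $v$ to $w$ in $G-T$ lies in $A$. By Lemma 4.2, $v=w$ or $v\in\mathrm{An}_H(w)$, and in either case $v\in B$. A directed path from $b$ to $v$ in $H-T$ therefore lies in $B$. By Lemma 4.2 again, $b=v$ or $b\in\mathrm{An}_G(v)=T$. Since $b\notin T$, we have $b=v$. Thus $\mathrm{Pa}_H(v)\subseteq T$.

**Step 3: The mechanisms coincide.** In both models, $T$ contains all parents and no descendants of $v$. The law of $x_v$ given $x_T$ is therefore normal, with the mechanism as its mean and the noise variance as its variance. Since $t+1\le m$, these conditional laws agree. Each mechanism depends on all its arguments, so the parent sets agree as well. Finally, the layer of $v$ is determined by the graph on $T\cup\{v\}$. ∎

## C Proofs for Sharpness

### C.1 Proof of Lemma 4.4

**Step 1: Partitions with prescribed line integrals.** Let $\mu$ be any finite measure on $\mathbb R^n$ with a density $\bar p$. Let $w_1,w_2,\ldots\ge0$ be Borel functions with sum $1$. We claim there is a Borel partition $(E_k)$ such that
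$$\int\mathbf 1_{E_k}\mathbf 1_C\,\bar p\,dx_i=\int w_k\mathbf 1_C\,\bar p\,dx_i\quad\text{for almost every }x_{-i},\tag{5}$$
for all $i,k$ and all dyadic cubes $C$ of side $2^{-k}$.

Consider the sequences $(u_k)$ in $L^\infty(\mu)$ with $u_k\ge0$ and $\sum_ku_k\le1$ that satisfy (5) with $u_k$ in place of $\mathbf 1_{E_k}$. They form a nonempty convex set. It is compact in the product of the weak-* topologies, since (5) can be tested against bounded functions of $x_{-i}$. Comparing total masses shows that every member has $\sum_ku_k=1$. By the Krein–Milman theorem there is an extreme point $(u_k)$.

Suppose the $u_k$ are not all indicators. Then there are $k\ne l$, $\delta>0$, and a set $D$ of positive Lebesgue measure on which $u_k\bar p\ge\delta$ and $u_l\bar p\ge\delta$. We may take $D$ inside one dyadic cube of side $2^{-\max(k,l)}$.

Translation is continuous in $L^1$, so $\bigcap_{e\in\{0,1\}^n}(D-he)$ has positive measure for small $h>0$. Choose a subset $D'$ of it with positive measure and diameter less than $h$, and put
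$$\chi=\sum_{e\in\{0,1\}^n}(-1)^{e_1+\dots+e_n}\mathbf 1_{D'+he}.$$
This function is nonzero, is bounded by $1$, vanishes outside $D$, and has integral zero on every axis-parallel line. Both perturbations $(u_k,u_l)\pm(\delta\chi/\bar p)(1,-1)$ stay in the convex set. This contradicts extremality and proves the claim.

**Step 2: A mixture representation of $K$.** For $l\ge0$, let $K_l(x,y)$ be $(1-2^{-l-1})$ times the minimum of $K(x,\cdot)$ over the closure of the dyadic cube of side $2^{-l}$ containing $y$. Put $K_{-1}=0$. Then $K_l$ increases to $K$. Each difference $K_l-K_{l-1}$ is strictly positive, and is constant in $y$ on dyadic cubes of side $2^{-l}$.

Thus $K(x,\cdot)$ is a mixture, with positive weights, of the uniform laws on all dyadic cubes of side at most $1$. Split each weight into the fractions $\frac12,\frac14,\dots$ and enumerate the terms. We obtain
$$K(x,\cdot)=\sum_{k\ge1}w_k(x)\,\mathrm{Unif}(U_k),\qquad w_k>0,$$
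where each of these cubes occurs as $U_k$ for infinitely many $k$.

**Step 3: Definition of $F$.** Apply Step 1 to the law of $X$ and these weights. Let $\kappa(x)=k$ on $E_k$. Summing (5) over $C$ gives
$$\Pr(\kappa(X)=k\mid X_{-i})=\mathbb E[w_k(X)\mid X_{-i}].$$
Next split each $E_k$ by applying Step 1 to the restricted measure with weights $(\frac12,\frac12)$. Split each half in the same way, and continue. Let $\xi(x)\in[0,1]$ have the successive choices as its binary digits. For every $i$, the variable $\xi(X)$ is uniform and independent of $(X_{-i},\kappa(X))$.

Choose Borel maps $\Psi_k:[0,1]\to U_k$ that carry the uniform law to $\mathrm{Unif}(U_k)$, and set $F(x)=\Psi_{\kappa(x)}(\xi(x))$. Property (a) follows.

For (b), take a line on which all of the countably many identities (5) hold. Given $I$ and $U$, choose $k$ with $U_k\subseteq U$, so large that $I$ contains a dyadic interval of length $2^{-k}$. Since $w_kp>0$, (5) shows that $E_k\cap I$ has positive length. ∎

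### C.2 Proof of Lemma 4.5

Part (i) follows from Lemma 4.4(a) and the fact that the law of $X$ is unchanged.

For (ii), part (i) excludes every conditional independence whose variables form a safe set. Any other statement involves all of $X$ together with $W_S$ for some $S\ne\emptyset$. Under $P$ these variables have density $p(x)q_S(w_S\mid F(x))$. There are three cases, according to the two variables asserted to be independent.

*Case 1: $W_j$ and $W_k$.* The same independence would hold under $q(\cdot\mid F(x))$ for almost every $x$, contrary to hypothesis.

*Case 2: $X_i$ and $W_j$.* Put $S'=S\setminus\{j\}$ and $q_\emptyset=1$. For almost every $w_S$, the ratio $q_S(w_S\mid F(x))/q_{S'}(w_{S'}\mid F(x))$ would be constant in $x_i$. By Lemma 4.4(b) and continuity, $q_S(w_S\mid y)/q_{S'}(w_{S'}\mid y)$ would not depend on $y$. Then $W_j\perp\!\!\!\perp X_1\mid W_{S'}$ under $R$. This statement omits $X_2$, so it concerns a safe marginal, a contradiction.

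*Case 3: $X_i$ and $X_k$.* Fix $w_S$ and the other coordinates of $x$ outside a null set, and put $h=q_S(w_S\mid\cdot)$. Independence gives positive functions $\alpha,\beta$ with
$$p(x_i,x_k)\,h(F(x_i,x_k))=\alpha(x_i)\beta(x_k)\quad\text{almost everywhere}.$$
Take the essential upper limit as $x_k\to0$. By Lemma 4.4(b), for almost every $x_i$,
$$p(x_i,0)\sup h=\alpha(x_i)\operatorname*{ess\,lim\,sup}_{x_k\to0}\beta(x_k).$$
The left side is positive, finite and continuous. So $\alpha$ agrees almost everywhere with a continuous function, and for almost every $x_k$ the same holds for $x_i\mapsto h(F(x_i,x_k))$.

By Lemma 4.4(b), this last function has essential upper limit $\sup h$ and essential lower limit $\inf h$ at every point. Hence $h$ is constant. As this holds for almost every $w_S$, we get $W_S\perp\!\!\!\perp X_1$ under $R$, again a contradiction. ∎

### C.3 Stability of Full Dependence

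**Lemma C.1.** Suppose probability densities $p_n$ converge almost everywhere to a probability density $p$. Any conditional independence between coordinates that fails under $p$ fails under $p_n$ for all large $n$.

*Proof.* By Scheffé's lemma the convergence holds in $L^1$, so all marginal densities converge in $L^1$. Suppose $p_n(u,w,z)p_n(z)=p_n(u,z)p_n(w,z)$ almost everywhere for infinitely many $n$. Pass to a subsequence along which all four factors converge almost everywhere. The identity then holds for $p$. ∎

In the remaining proofs, $J$ denotes an all-ones matrix and
$$\psi(x)=\rho x+\eta\sin x,$$
with small parameters $\rho,\eta>0$. We always fix $\rho$ before $\eta$. A Gaussian law with covariance $I+\rho(J-I)+O(\rho^2)$ has all partial covariances equal to $\rho+O(\rho^2)$. It is therefore fully dependent for small $\rho>0$.

### C.4 Proof of Theorem 4.6

Let $s=d-m$. Order $T$, and write $A=(a_1,\dots,a_s)$ and $B=(b_1,\dots,b_s)$.

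**A symmetric law.** Let $(\zeta,\alpha,\beta)$ be centered Gaussian with unit variances, $\mathrm{Cov}(\alpha_k,\beta_l)=\rho$ for all $k,l$, and all other covariances zero. Assume $\rho s<1/2$. Define $R$ by
$$\begin{aligned}
x_j&=\sum_{i\in T,\ i<j}\psi(x_i)+\zeta_j\qquad(j\in T),\\
a_k&=\sum_{i\in T}\psi(x_i)+\sum_{l<k}\psi(a_l)+\alpha_k,\\
b_k&=\sum_{i\in T}\psi(x_i)+\sum_{l<k}\psi(b_l)+\beta_k.
\end{aligned}$$
This law is invariant under exchanging $A$ and $B$. At $\eta=0$ it is Gaussian with covariance $I+\rho(J-I)+O(\rho^2)$. By Lemma C.1, it is fully dependent for small $\rho$ and then small $\eta$.

**Checking the hypotheses of Lemma 4.5.** Put $X=(x_T,a)$. This vector has $m\ge2$ coordinates and a continuous positive density, and $(\zeta,\alpha)$ is a continuous function of it. Given $X$,
$$\beta\sim N(\rho J\alpha,\ I-\rho^2sJ).$$
The smallest eigenvalue of this covariance is $1-\rho^2s^2>1/2$. We may therefore write $\beta=\beta'+\varepsilon$, where $\varepsilon\sim N(0,I/2)$ is independent of $(X,\beta')$ and $\beta'$ is nondegenerate Gaussian given $X$.

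Set $Y_k=\sum_{i\in T}\psi(x_i)+\beta'_k$. Then $(X,Y)$ satisfies the hypotheses of Lemma 4.4, and
$$b_k=Y_k+\sum_{l<k}\psi(b_l)+\varepsilon_k.$$
Let $q(\cdot\mid y)$ be the density of $b$ given $Y=y$. Let $\Lambda$ have entries $\rho$ strictly below the diagonal and zeros elsewhere, and put $\tilde b=b-(I-\Lambda)^{-1}y$. Then
$$q(b\mid y)=\prod_k\phi_{1/\sqrt2}\Big(\big((I-\Lambda)\tilde b\big)_k-\eta\sum_{l<k}\sin b_l\Big).$$
This is positive, continuous, and bounded by $Ce^{-c|\tilde b|^2}$ for some $C,c>0$. By dominated convergence, its marginals are positive, bounded and jointly continuous.

For any sequences $\eta_n\to0$ and $y_n\in\mathbb R^s$, the density of $\tilde b$ converges pointwise to one Gaussian density, with covariance $\frac12(I+\rho(J-I))+O(\rho^2)$. By Lemma C.1, for small $\rho$ and then small $\eta$, all the laws $q(\cdot\mid y)$ are fully dependent.

**The two models.** Define $P$ by keeping the equations for $X$ and setting
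$$b_k=F_k(X)+\sum_{l<k}\psi(b_l)+\varepsilon_k.$$
This is a nonlinear Gaussian ANM whose DAG is complete in the order $T,A,B$. By Lemma 4.5, it is faithful and $P\equiv_mR$. Let $Q$ be $P$ with $A$ and $B$ exchanged. Since $R$ is symmetric, $Q\equiv_mR$ as well. ∎

## D Proofs for Smooth Mechanisms

### D.1 Proof of Theorem 5.1

**Construction.** For $u,z\in\mathbb R^m$, define a block $\Gamma(u,z)=(x_1,y_1,\dots,x_m,y_m)$ by
$$w_k=\sum_{l<k}\psi(w_l)+u_k,\qquad x_k=w_k+z_k,\qquad y_k=x_k+z_k+\eta\sin x_k.$$
The map $\Gamma$ is a volume-preserving analytic bijection. Its inverse is given by
$$z_k=y_k-x_k-\eta\sin x_k,\qquad w_k=2x_k-y_k+\eta\sin x_k,\qquad u_k=w_k-\sum_{l<k}\psi(w_l).\tag{6}$$
The input $z_k$ affects only the $k$th pair. Let $A=\Gamma(u,z)$ and $B=\Gamma(u',z')$.

Let $O_0$ be an orthogonal $m\times m$ matrix with no zero entry. One can take $I-\frac2mJ$ for $m\ge3$, and rotation by $\pi/4$ for $m=2$. Let $\mathrm{Rot}(\varphi)$ rotate the first two coordinates by $\varphi$, and let $\Phi$ be the standard normal distribution function. For a small $\delta>0$, set
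$$O(\theta)=O_0\,\mathrm{Rot}(\delta\cos\theta),\qquad\theta(z)=2\pi\sum_{k=1}^m\Phi(z_k).$$
The two models are as follows.

- Under $P$, the vectors $u,z,z',e$ are independent standard normal, and $u'=\rho\,O(\theta(z))\,u+\sqrt{1-\rho^2}\,e$.
- Under $Q$, the vectors $u',z',z,e$ are independent standard normal, and $u=\rho\,O(\theta(z'))^{\top}u'+\sqrt{1-\rho^2}\,e$.

We choose $\rho$, then $\delta$, then $\eta$, each sufficiently small.

**The marginals agree.** Define $R$ as $P$, with $\theta(z)$ replaced by an independent uniform angle $\vartheta$. Given $\vartheta$, the pair $(u,u')$ is Gaussian with identity marginal covariances and $\mathrm{Cov}(u',u)=\rho\,O(\vartheta)$. So $R$ is also obtained from $Q$ by replacing $\theta(z')$ with $\vartheta$.

Let $S$ be a set of at most $m$ variables. If $S$ meets all $m$ pairs of $A$, then $S\subseteq A$, where $P$ and $R$ agree. Otherwise $S$ misses some pair $k$ of $A$. Its variables are then functions of $(u,z_{-k},z',e)$ and of $\theta(z)$ modulo $2\pi$. This angle is uniform and independent of $(u,z_{-k},z',e)$, because $\Phi(z_k)$ is uniform. Thus $P\equiv_mR$. The same argument with the blocks exchanged gives $Q\equiv_mR$.

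**The models are Gaussian ANMs.** Under $P$, list the pairs of $A$ and then those of $B$, with $x_k$ before $y_k$. Fix a pair $(x,y)$, with index $k$ in its block and associated scalars $w,\bar z$ from (6). Given all earlier pairs, $w\sim N(g,\sigma^2)$ and $\bar z\sim N(0,1)$ are independent, where
$$\begin{aligned}
&\text{in }A:&&g=\sum_{l<k}\psi(w_l),&&\sigma^2=1,\\
&\text{in }B:&&g=\sum_{l<k}\psi(w'_l)+\rho\,\big(O(\theta(z))u\big)_k,&&\sigma^2=1-\rho^2.
\end{aligned}$$
Given its predecessors, $x$ is therefore $N(g,1+\sigma^2)$. Given its predecessors, including $x$, the variable $y$ is normal with variance $\sigma^2/(1+\sigma^2)$ and mean
$$x+\eta\sin x+\frac{x-g}{1+\sigma^2}.$$
All conditional laws are normal with constant variance, so the successive residuals are independent Gaussian noise terms. By (6), the mechanisms are analytic and grow at most linearly. The same holds for $Q$.

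**Every edge is nonlinear.** The mechanism of $y$ is not affine in $x$. It remains to show that $g$ is not affine in any variable of an earlier pair.

An earlier pair $l$ of the same block enters $g$ only through $\psi(2x_l-y_l+\eta\sin x_l)$. At $x_l=0$, the second derivatives in $y_l$ and $x_l$ are $\psi''(-y_l)$ and $(2+\eta)^2\psi''(-y_l)$. Neither vanishes identically.

For edges from $A$ to $B$, consider $h_k=(O(\theta(z))u)_k$, first at $\eta=0$. Moving $x_l$ or $y_l$ by $t$ moves $u$ affinely, moves $z_l$ by $\pm t$, and fixes $z_{-l}$. Choose a base point with $z_l=0$ and $\sum_{j\ne l}\Phi(z_j)=1/2$. Modulo $2\pi$, the angle is $0$ at $t=0$, and it tends to $\pi$ faster than any power of $1/|t|$ as $t\to\pm\infty$.

Thus $h_k-(O(\pi)u)_k$ tends to zero at both ends of the line. At $t=0$ it equals $((O(0)-O(\pi))u)_k$. Every row of $O(0)-O(\pi)=O_0(\mathrm{Rot}(\delta)-\mathrm{Rot}(-\delta))$ is nonzero, so this value is nonzero for a suitable base value of $u$. Hence $h_k$ is not affine on the line. This is witnessed by three collinear points, and so persists for small $\eta$.

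For $Q$, the same argument requires every *column* of $O(0)-O(\pi)$ to be nonzero. This holds when $m=2$. For $m>2$ we change the plane of rotation: let $\mathrm{Rot}(\varphi)$ rotate a plane $\Pi$ that is orthogonal to no coordinate vector and to no row of $O_0$, and fix $\Pi^\perp$ pointwise. Any plane containing the all-ones vector works, since the rows of $I-\frac2mJ$ sum to $-1$. Both $\mathrm{Rot}(\delta)-\mathrm{Rot}(-\delta)$ and its transpose have kernel $\Pi^\perp$, so all rows and all columns of $O(0)-O(\pi)$ are nonzero. We adopt this plane for both models. No other part of the proof depends on the choice of plane.

**The models are faithful.** As $(\delta,\eta)\to0$, both densities converge pointwise to the same Gaussian density. By Lemma C.1, it suffices to show that this Gaussian is fully dependent for small $\rho$.

Its covariance is $\Sigma_0+\rho\Sigma_1+O(\rho^2)$. The matrix $\Sigma_0$ is block diagonal, with block $\begin{pmatrix}2&3\\3&5\end{pmatrix}$ for each pair. The block of $\Sigma_1$ between two distinct pairs is $\gamma J$, where $\gamma=1$ within $A$ or within $B$, and $\gamma$ is an entry of $O_0$ otherwise. In all cases $\gamma\ne0$.

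Two variables in the same pair have partial covariance $3+O(\rho)$. For variables in different pairs, let $r,r'$ be the coefficient vectors of their residuals on the conditioning set at $\rho=0$. Differentiating the Schur complement shows that their partial covariance is
$$\rho\,r^\top\Sigma_1r'+O(\rho^2)=\rho\gamma cc'+O(\rho^2).$$
Here $c,c'$ are the sums of the entries of $r,r'$. Each equals $1$ if the variable's partner is not conditioned on, and $2/5$ or $-1/2$ otherwise. So all partial covariances are nonzero for small $\rho$.

**The identifiability condition holds.** For a complete DAG, the condition in [1, Appendix B.1] asks the following for each edge. At some value of the other parents, the resulting bivariate model must violate the differential equation of [4]. For Gaussian noise of variance $\varsigma^2$, cause log-density $\ell$ and mechanism $f$, that equation reads
$$\ell'''=\ell''\frac{f''}{f'}+\frac{2f'f''}{\varsigma^2}-\frac{y-f}{\varsigma^2}\Big(f'''-\frac{(f'')^2}{f'}\Big)\qquad\text{for all }(x,y)\text{ with }f'(x)\ne0.$$
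Fix the other parents so that $f$ is not affine. If the equation held, the coefficient of $y$ would vanish, so $f''/f'$ would be constant on an interval. By analyticity, $f'(x)=Ce^{\kappa x}$ on all of $\mathbb R$. Linear growth forces $\kappa=0$, so $f$ would be affine, a contradiction. ∎

### D.2 Proof of Proposition 5.3

In Appendix C.4, replace $F$ by smooth maps $F^{(n)}$ that converge to $F$ almost everywhere. The joint densities converge almost everywhere, and hence in total variation. By Lemma C.1, the models are eventually fully dependent.

Suppose some component $F^{(n)}_k$ were affine in $x_i$ for infinitely many $n$. Then on almost every line in that direction, $F_k$ would be an almost everywhere limit of affine functions, and hence affine. This contradicts Lemma 4.4(b), so the models are eventually nonlinear.

Finally, the two limits satisfy $P\equiv_mQ$, and $P\ne Q$ by Theorem 4.3 applied with $m=d$. ∎

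## E Proof for Arbitrary Noise

*Proof of Theorem 6.1.* Let $n=d-1$ and $X=(x_1,\dots,x_n)=(a,c)$, where
$$x_j=\sum_{i<j}\psi(x_i)+\varepsilon_j.$$
Each $\varepsilon_j$ has density
$$\nu(x)\propto\exp\Big(-\frac{\sqrt{1+\eta^2x^2}-1}{\eta^2}\Big).$$
As $\eta\to0$, this density converges pointwise to the standard normal density, and it has a common bounded integrable majorant for $\eta\le1$. For fixed $\eta$ we have $|(\log\nu)'|\le1/\eta$, $|(\log\nu)''|\le1$, and $\log\nu(x)=-|x|/\eta+O(1)$.

**A symmetric law.** Let $p$ be the density of $X$. Let $R$ be the law of $(a,c,b)$ when $b$ is a conditionally independent copy of $a$ given $c$. Its density $p(a,c)p(b,c)/p(c)$ is symmetric in $a$ and $b$.

As $\eta\to0$, this density converges pointwise to a Gaussian density. The precision matrix $\Omega$ of the limit has $\Omega_{ab}=0$, diagonal entries $1+O(\rho^2)$, and all other entries $-\rho+O(\rho^2)$. Fix $\rho<1$ small.

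The covariance of a set $U$ given its complement is $(\Omega_{UU})^{-1}$. Expand this inverse as a Neumann series about the diagonal. All terms are nonnegative, and the sum is entrywise positive whenever the graph of nonzero entries on $U$ is connected. This graph is disconnected only for $U=\{a,b\}$. So the only conditional independence of the limit is $a\perp\!\!\!\perp b\mid c$. By Lemma C.1, all proper marginals of $R$ are fully dependent for small $\eta$. Fix such an $\eta$.

**Deconvolution.** Let $g(y\mid c)$ be the conditional density of $a$ given $c$. The first two derivatives of $\log g$ in $y$ are bounded uniformly in $(y,c)$, because those of $\log\nu$ and $\psi$ are bounded. Hence $|\partial_yg|\le Mg$ and $|\partial_y^2g|\le Mg$ for some $M$.

Choose $\tau>0$ with $\tau^2M<1$, and put
$$K((a,c),y)=g(y\mid c)-\tau^2\partial_y^2g(y\mid c).$$
This function is positive and jointly continuous. Its Fourier transform in $y$ is $(1+\tau^2\omega^2)\hat g(\omega\mid c)$. Thus $K$ is a probability density in $y$, and its convolution with the Laplace density $\lambda(w)=e^{-|w|/\tau}/(2\tau)$ is $g$.

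Apply Lemma 4.5 with $q(w\mid y)=\lambda(w-y)$. The model $P$ given by the equations for $X$ and
$$b=F(a,c)+\varepsilon_b,\qquad\varepsilon_b\sim\lambda,$$
is a faithful nonlinear ANM with a complete DAG, and $P\equiv_{d-1}R$. Exchanging $a$ and $b$ gives a model $Q$ with $Q\equiv_{d-1}R$.

**Identifiability.** Take any ANM with law $P$ and any topological order of its DAG. The conditional densities of each variable given its predecessors are almost all translates of one density. We show that the order must be $x_1,\dots,x_n,b$.

Suppose first that some $x_i$ is last. Let $\bar p(x_{-i},b)$ be the density of the other variables. By Lemma 4.4(b), the conditional density of $x_i$ has essential supremum
$$\frac{\lambda(0)\,\sup_{x_i}p(x)}{\bar p(x_{-i},b)}.$$
This quantity is positive and finite, and it must be constant almost everywhere. Then $\bar p(x_{-i},b)$ is a positive constant in $b$, which is not integrable. So $b$ is last.

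Now suppose that the first $k$ variables in the order form the set $\{x_1,\dots,x_k\}$, and that the last of them is $x_i$ with $i<k$. Fix the variables among these other than $x_i,x_k$, outside a null set. The conditional density of $x_i$ is proportional to
$$h(x_i)\,\nu\big(x_k-\psi(x_i)-C\big),\qquad h(x_i)=\prod_{j=i}^{k-1}\nu\Big(x_j-\sum_{l<j}\psi(x_l)\Big),$$
where $C$ is a constant. We have $\log h(x_i)=-\kappa|x_i|+O(1)$, with $\kappa=(1+(k-1-i)\rho)/\eta>\rho/\eta$.

As $x\to\pm\infty$, the ratio $\nu(x-u)/\nu(x)$ tends to $e^{\pm u/\eta}$ and is bounded by $e^{|u|/\eta}$. Let $x_k\to\pm\infty$, avoiding a null set. By dominated convergence, the conditional densities converge in $L^1$ to densities proportional to $h(x_i)e^{\pm\psi(x_i)/\eta}$.

The translates of a density form a closed subset of $L^1$, so these two limits must be translates of each other. But their right tails decay at the different exponential rates $\kappa\mp\rho/\eta$. This contradiction shows that $x_k$ is last among $x_1,\dots,x_k$.

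Downward induction on $k$ determines the order. Since $P$ is fully dependent, the DAG is complete in that order. Hence $P$ is identifiable, and by symmetry so is $Q$. ∎
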